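\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\A}{\mathbf A}
\newcommand{\K}{\mathbf K}
\newcommand{\W}{\mathbf W}
\newcommand{\I}{\mathbf I}
\newcommand{\G}{\mathbf G}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\bb}{\mathbf b}
\newcommand{\hz}{\widehat{\mathbf z}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\smin}{\sigma_{\min}(\mathbf A)}
\newcommand{\lmin}{\lambda_{\min}(\mathbf A)}

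\title{Optimal pseudoinverse-free randomized iterative algorithms for general and positive definite linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudoinverse-free randomized algorithms solve a linear system by multiplying vectors with sampled parts of its coefficient matrix. We determine how many entries they have to touch. First, we give a doubly stochastic algorithm that uses one entry and $O(1)$ operations per iteration and converges linearly in mean square to the minimum norm least squares solution of every system. Its cost is $O((\nnz(\A)+\Lambda/\smin)\log(1/\ve))$, where $\Lambda$ is the sum of the $\ell_{2/3}$ quasi-norms of the rows and columns. For positive definite systems, a second single-entry algorithm replaces $\Lambda/\smin$ by $\sum_j(\|\A_{:,j}\|_{2/5}/\lmin)^{1/2}$. Neither bound is ever worse than the condition number bound of conjugate gradients, and both improve the known bounds polynomially when the entries decay. We then prove matching lower bounds, for every profile of entry magnitudes, for all methods that pass information along independently sampled sets of entries chosen symmetrically in the magnitudes. The exponents $2/3$ and $2/5$ are therefore exact in this class, which contains the usual row, column, and uniform block sampling algorithms as well as conjugate gradients.
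\end{abstract}

\section{Introduction}

The randomized Kaczmarz (RK) \cite{SV}, randomized coordinate descent (RCD) \cite{LL}, and randomized extended Kaczmarz (REK) \cite{ZF} algorithms solve a linear system
\[
\A\x=\bb,\qquad \A\in\R^{m\times n},\quad \bb\in\R^m,
\]
while reading only a row or a column of $\A$ at a time. Du and Sun \cite{DS} placed these algorithms and the doubly stochastic Gauss--Seidel (DSGS) algorithm \cite{RHRL} in one pseudoinverse-free framework, in which rows and columns are sampled by two random matrices. When both random matrices act in the same update, their general theorem gives linear convergence in mean square only for consistent systems of full column rank, and only with a small stepsize. Their algorithm for arbitrary systems works with whole rows and whole columns. This leaves two questions. Can an algorithm that sees only the intersection of the sampled rows and columns converge quickly for every system? And which of the many possible samplings is best, once every entry touched is paid for?

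Sampling individual entries is known to reduce the running time for numerically sparse matrices \cite{GS,BKKS,CJST}; see also \cite{LY,Dia}. The closest result is that of Carmon, Jin, Sidford, and Tian \cite{CJST}. Up to logarithmic factors, they solve full column rank problems in time
\begin{equation}\label{cjst}
\nnz(\A)+\frac{\sqrt{\nnz(\A)}\,L_{\rm co}}{\smin},\qquad
L_{\rm co}^2=\max\Big\{\sum_i\|\A_{i,:}\|_1^2,\ \sum_j\|\A_{:,j}\|_1^2\Big\}.
\end{equation}
Sharp lower bounds are known for the number of full matrix-vector products \cite{DEM}, but they do not count individual entries.

In this paper, we answer both questions with single-entry algorithms and matching lower bounds. Several ingredients are borrowed: the table of old values of SAGA \cite{SAGA} with its sparse rescaling \cite{ASAGA}, extrapolation from the past \cite{Popov}, a pull toward the stored point \cite{AM}, and a Poisson clock \cite{Even}. Our cross term in the Lyapunov function follows the hypocoercivity method \cite{DMS}. The gain comes from letting each entry pull toward its own stored point at its own rate. The noise of an entry is then paid for by its own row and column.

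{\it Main theoretical results}. Define
\[
\Lambda(\A)=\sum_{i}\|\A_{i,:}\|_{2/3}+\sum_{j}\|\A_{:,j}\|_{2/3},\qquad
\Theta(\A)=\sum_{j}\|\A_{:,j}\|_{2/5}^{1/2}.
\]
\begin{itemize}
\item[(1)] For any rank and any right-hand side, the extended entry sampling algorithm converges linearly in mean square to $\A^\dag\bb$. Its error bound decreases by a factor $\ve$ in
\[
O\big((\nnz(\A)+\Lambda(\A)/\smin)\log(1/\ve)\big)
\]
iterations, each using one entry and $O(1)$ operations (Theorem \ref{main} and Corollary \ref{ees}).
\item[(2)] For positive definite $\A$, the momentum entry sampling algorithm needs
\[
O\big((\nnz(\A)+\Theta(\A)/\sqrt{\lmin})\log(1/\ve)\big)
\]
such iterations (Theorem \ref{spd}).
\item[(3)] Both bounds are optimal up to a constant factor among the local methods of Definition \ref{local}, for every profile of entry magnitudes (Theorem \ref{lower}).
\item[(4)] If logarithms of the dimensions are allowed, the two sums in $\Lambda(\A)$ can be replaced by their geometric mean (Theorem \ref{geo}).
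\end{itemize}

H\"older's inequality gives $\|\mb a\|_{2/3}\le\sqrt{\nnz(\mb a)}\|\mb a\|_1\le\nnz(\mb a)\|\mb a\|$ and $\|\mb a\|_{2/5}\le\nnz(\mb a)^2\|\mb a\|$. Hence
\[
\Lambda(\A)\le2\sqrt{\nnz(\A)}\,L_{\rm co},\qquad
\Lambda(\A)\le2\nnz(\A)\|\A\|,\qquad
\Theta(\A)\le\nnz(\A)\|\A\|^{1/2}.
\]
So the first bound is never worse than \eqref{cjst}, and neither bound is worse than the corresponding condition number bound of conjugate gradients.

The gain can be polynomial. Let $\A$ be dense of order $n$, with the $k$th largest magnitude in each row and column of order $k^{-\beta}$. For $\beta>3/2$, the term $n^{3/2}/\smin$ in \eqref{cjst} becomes $n/\smin$. For positive definite $\A$ and $\beta>5/2$, the bound $n^2/\sqrt{\lmin}$ of conjugate gradients and accelerated coordinate descent \cite{LS} becomes $n^2+n/\sqrt{\lmin}$. Bounds that exploit a tall shape or a decaying spectrum \cite{Aga,DSid} are not comparable with ours.

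{\it Organization of the paper}. Section 2 treats arbitrary systems and Section 3 positive definite ones. Section 4 contains the lower bounds, and Section 5 discusses their scope. The geometric mean bound is proved in Appendix \ref{app}.

{\it Notation}. We write $[m]=\{1,\dots,m\}$ and $\|\mb a\|_q=(\sum_i|\mb a_i|^q)^{1/q}$. An unmarked norm is Euclidean or spectral, and $\|\mb a\|_{\W}^2=\mb a^\top\W\mb a$ for $\W\succeq\mb 0$. The symbols $\A_{i,:}$, $\A_{:,j}$, $\A^\dag$, $\nnz(\A)$, $\smin$, and $\lmin$ stand for a row, a column, the pseudoinverse, the number of nonzero entries, the smallest nonzero singular value, and the smallest eigenvalue. The matrix of magnitudes is $|\A|$. Zero rows and columns can be deleted, so we assume there are none. The letters $c,C$ denote positive absolute constants.

{\it Preliminary}. We need the following form of the Cauchy--Schwarz inequality.
\begin{lemma}\label{cs}
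If $\W_e\succeq\mb 0$ and $\sum_e\W_e=\I$, then $\|\sum_e\W_e\mb d_e\|^2\le\sum_e\|\mb d_e\|_{\W_e}^2$ for all vectors $\mb d_e$.
\end{lemma}

\section{The extended doubly stochastic iterative algorithm}

Fix $0<\sigma\le\smin$. For $\z=(\x,\y,\mb u,\mb r)\in\R^n\times\R^m\times\R^n\times\R^m$, define
\[
\mb B\z=(\A^\top\y,\,-\A\x,\,\A^\top\mb r,\,-\A\mb u),\qquad
\mb D\z=(\x,\,-\mb r,\,\mb 0,\,\y+\mb r).
\]
We solve the extended system
\begin{equation}\label{ext}
\K\z=\mb c,\qquad \K=\mb B+\sigma\mb D,\qquad \mb c=(\mb 0,-\bb,\mb 0,\mb 0).
\end{equation}
Note that $\|\mb D\|\le2$ and $\z^\top\K\z=\sigma(\|\x\|^2+\|\mb r\|^2)$. Let $\mc Z=\{(\mb 0,\mb 0,\mb u,\mb 0):\A\mb u=\mb 0\}$, and let $\bm\Pi$ be the orthogonal projector onto $\mc Z^\perp$. Then $\K=\bm\Pi\K\bm\Pi$. Put
\[
\Delta_\sigma=\|\A^\dag\bb\|^2+\sigma^{-2}\|\bb-\A\A^\dag\bb\|^2.
\]

\begin{lemma}\label{corr}
System \eqref{ext} has a solution $\z_\star$ with first block $\A^\dag\bb$ and $\|\z_\star\|^2\le3\Delta_\sigma$. Moreover, there is a symmetric matrix $\X=\bm\Pi\X\bm\Pi$ with $\|\X\|\le1$, $\|\X\K\|\le3\sigma$, and
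\[
\z^\top\X\K\z\ge\frac\sigma4\|\bm\Pi\z\|^2-3\z^\top\K\z\quad\text{for all }\z.
\]
\end{lemma}
\begin{proof}
Let $\G=\sigma\A^\dag$, $\mb P=\A^\dag\A$, $\mb Q=\A\A^\dag$, and $\mb Q'=\I-\mb Q$. Then $\|\G\|\le1$ and $\G=\mb P\G\mb Q$. The first claim holds with
\[
\x_\star=\A^\dag\bb,\quad \mb r_\star=\mb Q'\bb/\sigma,\quad
\y_\star=-\G^\top\x_\star-\mb r_\star,\quad \mb u_\star=-\G\G^\top\x_\star.
\]
Define
\[
\X\z=(\G\y,\ \G^\top\x+\mb Q'\mb r,\ -\G\mb r,\ -\G^\top\mb u+\mb Q'\y).
\]
This matrix is symmetric, and $\|\X\z\|\le\|\bm\Pi\z\|$. We have $\X\mb B\z=\sigma(-\mb P\x,\mb Q\y,\mb P\mb u,-\mb Q\mb r)$, so $\|\X\K\|\le3\sigma$ and
\begin{align*}
\sigma^{-1}\z^\top\X\K\z={}&\|\y\|^2+\|\mb P\mb u\|^2-\|\mb P\x\|^2-\|\mb r\|^2\\
&+\x^\top\G\y+\y^\top\mb Q'\mb r-\mb u^\top\G\mb r-\mb u^\top\G\y-\x^\top\G\mb r.
\end{align*}
In absolute value, the five cross terms are at most
\begin{gather*}
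\|\x\|^2+\tfrac14\|\mb Q\y\|^2,\qquad
\tfrac14\|\mb Q'\y\|^2+\|\mb Q'\mb r\|^2,\qquad
\tfrac14\|\mb P\mb u\|^2+\|\mb Q\mb r\|^2,\\
\tfrac12(\|\mb P\mb u\|^2+\|\y\|^2),\qquad
\tfrac12(\|\x\|^2+\|\mb r\|^2).
\end{gather*}
Hence $\sigma^{-1}\z^\top\X\K\z\ge\frac14\|\bm\Pi\z\|^2-\frac{11}4(\|\x\|^2+\|\mb r\|^2)$.
\end{proof}

Consider a finite splitting $\A=\sum_e\A_e$, where $\A_e$ vanishes outside the rows $\mc I_e$ and the columns $\mc J_e$. The index $e$ is sampled with probability $p_e\ge p_{\min}>0$. Choose nonnegative diagonal matrices $\mb U_e$ and $\mb V_e$, supported on $\mc I_e$ and $\mc J_e$, and a number $L$ such that
\begin{equation}\label{weights}
\sum_e\mb U_e=\I,\quad \sum_e\mb V_e=\I,\quad
\A_e\A_e^\top\preceq L^2p_e^2\mb U_e,\quad
\A_e^\top\A_e\preceq L^2p_e^2\mb V_e.
\end{equation}
Let $\mb E_e$ be the coordinate projector onto $(\x_{\mc J_e},\y_{\mc I_e},\mb u_{\mc J_e},\mb r_{\mc I_e})$, and let $\mb B_e$ be $\mb B$ with $\A_e$ in place of $\A$. Set
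\[
\W_e=\diag(\mb V_e,\mb U_e,\mb V_e,\mb U_e),\qquad
\K_e=\mb B_e+\sigma\mb D\W_e,\qquad
\bm\Gamma=\Big(\sum_ep_e\mb E_e\Big)^{-1}.
\]
Then $\sum_e\K_e=\K$, $\K_e=\mb E_e\K_e\mb E_e$, and $\bm\Gamma$ is diagonal with $\bm\Gamma\preceq\I/p_{\min}$.

The extended doubly stochastic iterative (EDSI) algorithm starts from $\z^0=\mb 0$, $\mb g^0=-\mb c$, and a table $\w_e^0=\mb 0$. In iteration $k$ it draws $e$ independently of the past and computes
\begin{align}
\hz&=\z^{k-1}-\alpha\bm\Gamma\mb g^{k-1},\qquad \mb d_e=\hz-\w_e^{k-1},\notag\\
\z^k&=(\I-\mb E_e)\z^{k-1}+\mb E_e\hz-\Big(\frac\alpha{p_e}\K_e+\frac18\W_e\Big)\mb d_e,\label{edsi}\\
\mb g^k&=\mb g^{k-1}+\K_e\mb d_e,\qquad \w_e^k=\hz.\notag
\end{align}
The other table entries are unchanged, so $\mb g^k=\sum_e\K_e\w_e^k-\mb c$ for all $k$. Only the coordinates selected by $\mb E_e$ of $\hz$ and $\w_e$ have to be computed or stored.

\begin{theorem}\label{main}
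Assume \eqref{weights}, $\alpha=1/(16L)$, and $0<\sigma\le\min\{\smin,Lp_{\min}/2\}$. For arbitrary $\A$ and $\bb$, the first block $\x^k$ of the $k$th {\rm EDSI} iterate satisfies
\[
\E\|\x^k-\A^\dag\bb\|^2\le7\Big(1-\frac{\sigma}{700L}\Big)^k\Delta_\sigma.
\]
\end{theorem}
\begin{proof}
Subtract $\z_\star$ from $\z^k$, $\hz$, and all $\w_e^k$. We may then take $\mb c=\mb 0$ and $\z^0=\w_e^0=-\z_\star$. We condition on the state before an iteration, drop its superscript, and write $\delta F$ for the conditional expectation of the increment of $F$. The vectors $\hz$ and $\mb d_e=\hz-\w_e$ are determined by this state. The assumptions give
\begin{equation}\label{small}
\frac\alpha{p_e}\|\K_e\mb d\|\le\frac\alpha{p_e}(Lp_e+2\sigma)\|\mb d\|_{\W_e}\le\frac18\|\mb d\|_{\W_e},
\qquad \alpha\sigma\le\frac{p_{\min}}{32}.
\end{equation}
Define
\begin{gather*}
H=\|\z\|^2+\frac18\sum_e\|\w_e\|_{\W_e}^2,\qquad \bm\pi=\z+\frac18\sum_e\W_e\w_e,\\
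\mc R=\alpha^2\mb g^\top\bm\Gamma\mb g,\qquad
\mc D=\sum_ep_e\|\mb d_e\|_{\W_e}^2,\qquad \mc N=\mc R+\frac{\mc D}{16}.
\end{gather*}
By Cauchy--Schwarz, $(\sqrt{\mc R}+\frac18\sqrt{\mc D})^2\le\frac54\mc N$.

{\it Step 1: the energy $H$}. Let $\bm\xi_e=(\frac\alpha{p_e}\K_e+\frac18\W_e)\mb d_e$. By \eqref{small} and $\W_e\preceq\I$,
\[
\sum_ep_e\|\bm\xi_e\|^2\le\frac{\mc D}{16},\qquad
\sum_ep_e\bm\xi_e=\alpha(\K\hz-\mb g)+\frac18\sum_ep_e\W_e\mb d_e.
\]
Since $\mb E_e\bm\xi_e=\bm\xi_e$ and $\z=\hz+\alpha\bm\Gamma\mb g$, the update \eqref{edsi} yields
\begin{align*}
\delta\|\z\|^2&=\|\hz\|_{\bm\Gamma^{-1}}^2-\|\z\|_{\bm\Gamma^{-1}}^2+\sum_ep_e(\|\bm\xi_e\|^2-2\hz^\top\bm\xi_e)\\
&\le-\mc R-2\alpha\hz^\top\K\hz-\frac14\sum_ep_e\hz^\top\W_e\mb d_e+\frac{\mc D}{16}.
\end{align*}
The table term of $H$ has expected increment $\frac14\sum_ep_e\hz^\top\W_e\mb d_e-\frac18\mc D$. The increment of $\bm\pi$ is $-\alpha\mb E_e\bm\Gamma\mb g-\frac\alpha{p_e}\K_e\mb d_e$, whose second moment is at most $\frac54\mc N$ by Minkowski's inequality. Therefore
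\begin{equation}\label{drift}
\delta H\le-2\alpha\hz^\top\K\hz-\mc N,\qquad \delta\bm\pi=-\alpha\K\hz.
\end{equation}

{\it Step 2: removing the kernel}. Let
\[
\overline H=\min_{\mb v\in\mc Z}\Big\{\|\z-\mb v\|^2+\frac18\sum_e\|\w_e-\mb v\|_{\W_e}^2\Big\}
=H-\frac89\|(\I-\bm\Pi)\bm\pi\|^2.
\]
By \eqref{drift}, $(\I-\bm\Pi)\bm\pi$ is a martingale, so $\delta\overline H\le\delta H$. The definition, Lemma \ref{cs}, and the choice $\mb v=(\I-\bm\Pi)\hz$ give, respectively,
\begin{equation}\label{Hbar}
\|\x\|^2\le\overline H,\qquad \|\bm\Pi\bm\pi\|^2\le\frac98\overline H,\qquad
\overline H\le\frac94\|\bm\Pi\hz\|^2+\frac{4\mc N}{p_{\min}}.
\end{equation}

{\it Step 3: contraction}. Put $\Phi=\overline H+\frac14\bm\pi^\top\X\bm\pi$, so that $\frac23\overline H\le\Phi\le\frac43\overline H$. By Lemma \ref{cs}, the vector
\[
\bm\eta=\bm\pi-\frac98\hz=\alpha\bm\Gamma\mb g-\frac18\sum_e\W_e\mb d_e
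\]
satisfies $\|\bm\eta\|^2\le5\mc N/(4p_{\min})$. Using \eqref{drift} and Lemma \ref{corr}, we get
\begin{align*}
\delta\Phi&\le-2\alpha\hz^\top\K\hz-\mc N-\frac9{16}\alpha\hz^\top\X\K\hz
+\frac32\alpha\sigma\|\bm\eta\|\|\bm\Pi\hz\|+\frac5{16}\mc N\\
&\le-\frac9{64}\alpha\sigma\|\bm\Pi\hz\|^2
+\alpha\sigma\Big(\frac1{16}\|\bm\Pi\hz\|^2+9\|\bm\eta\|^2\Big)-\frac{11}{16}\mc N\\
&\le-\frac5{64}\alpha\sigma\|\bm\Pi\hz\|^2-\frac13\mc N.
\end{align*}
The last line uses $\alpha\sigma\le p_{\min}/32$. With \eqref{Hbar}, it follows that
\[
\delta\Phi\le-\frac{\alpha\sigma}{32}\overline H\le-\frac{\alpha\sigma}{43}\Phi\le-\frac{\sigma}{700L}\Phi.
\]
Finally, $\|\x\|^2\le\frac32\Phi$, and the initial value of $\Phi$ is at most $\frac32\|\z_\star\|^2\le\frac92\Delta_\sigma$.
\end{proof}

\begin{remark}
Given an initial guess $\x^0$, apply the algorithm to the right-hand side $\bb-\A\x^0$ and add $\x^0$ to the result. The limit is $\A^\dag\bb+(\I-\A^\dag\A)\x^0$, the least squares solution nearest to $\x^0$.
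\end{remark}

\subsection{The extended entry sampling algorithm}

The extended entry sampling (EES) algorithm is the case in which $e=(i,j)$ runs over the nonzero entries. Let $R_i=\sum_j|\A_{i,j}|^{2/3}$ and $C_j=\sum_i|\A_{i,j}|^{2/3}$, so that $\Lambda(\A)=\sum_iR_i^{3/2}+\sum_jC_j^{3/2}$. Let the only nonzero entries of $\mb U_e$ and $\mb V_e$ be $|\A_{i,j}|^{2/3}/R_i$ and $|\A_{i,j}|^{2/3}/C_j$, and let
\begin{equation}\label{prob}
p_e=\frac{|\A_{i,j}|^{2/3}(\sqrt{R_i}+\sqrt{C_j})}{2\Lambda(\A)}+\frac1{2\nnz(\A)}.
\end{equation}
These probabilities sum to one, and \eqref{weights} holds with $L=2\Lambda(\A)$. In Algorithm 1, $\K_e$ and $\W_e$ are restricted to their $4\times4$ supports. The setup, including an alias table for \eqref{prob}, takes $O(\nnz(\A))$ operations and storage.

\begin{center}
\begin{tabular*}{150mm}{l}
\toprule {\bf Algorithm 1:} EES($\sigma$)\\ \midrule
\quad Set $\alpha=1/(32\Lambda(\A))$, $\z=\mb 0$, $\mb g=-\mb c$, and $\w_e=\mb 0\in\R^4$ for every $e$\\
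\quad {\bf for} $k=1,2,\ldots$ {\bf do}\\
\qquad Draw $e=(i,j)$ from \eqref{prob}, and let $\mc S$ index the coordinates $\x_j,\y_i,\mb u_j,\mb r_i$\\
\qquad Compute $\hz=\z_{\mc S}-\alpha\bm\Gamma_{\mc S,\mc S}\mb g_{\mc S}$ and $\mb d=\hz-\w_e$\\
\qquad Update $\z_{\mc S}=\hz-(\alpha\K_e/p_e+\W_e/8)\mb d$, \ $\mb g_{\mc S}=\mb g_{\mc S}+\K_e\mb d$, \ $\w_e=\hz$\\
\quad {\bf end for}\\ \bottomrule
\end{tabular*}
\end{center}

Theorem \ref{main} now gives the first main result.

\begin{corollary}\label{ees}
Let $\sigma=\min\{\smin,\Lambda(\A)/(2\nnz(\A))\}$ and $0<\ve<1$. The {\rm EES} algorithm uses $O(1)$ operations per iteration, and $\E\|\x^k-\A^\dag\bb\|^2\le\ve\Delta_\sigma$ as soon as
\[
k\ge1400\Big(2\nnz(\A)+\frac{\Lambda(\A)}{\smin}\Big)\log\frac7\ve.
\]
\end{corollary}

For a consistent system, $\Delta_\sigma=\|\A^\dag\bb\|^2$. Any positive lower bound on $\smin$ can be used in its place, both in the algorithm and in the estimate.

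\section{The momentum entry sampling algorithm}

Let $\A$ be symmetric positive definite and $\x_\star=\A^{-1}\bb$. To obtain the dependence $1/\sqrt{\lmin}$, we let each entry store a position and a velocity and extrapolate linearly between its visits. Write $\Theta=\Theta(\A)$ and $S_j=\sum_i|\A_{i,j}|^{2/5}$, so that $\Theta=\sum_jS_j^{5/4}$. For each nonzero entry $e=(i,j)$, put
\[
\omega_e=\frac{|\A_{i,j}|^{2/5}}{S_j},\qquad
p_e=\frac{|\A_{i,j}|^{2/5}S_j^{1/4}}{2\Theta}+\frac1{2\nnz(\A)}.
\]
The $p_e$ sum to one, and the $\omega_e$ sum to one in each column. Let
\[
\alpha=\frac1{64\Theta^2},\qquad
\lambda=\frac18\min\Big\{\frac{\sqrt{\lmin}}{\Theta},\frac1{\nnz(\A)}\Big\}.
\]
Then
\begin{equation}\label{spdpar}
\alpha^2\A_{i,j}^2\le p_e^4\omega_e/256,\qquad \lambda^2\le\alpha\lmin,\qquad 4\lambda\le p_e.
\end{equation}

The momentum entry sampling (MES) algorithm keeps $\x,\mb v\in\R^n$ and scalars $y_e,w_e$, all initially zero. Iterations take place at the events of a Poisson process of rate one. Between events,
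\begin{equation}\label{flow}
\dot\x=\mb v,\qquad
\dot{\mb v}_i=-\lambda\mb v_i-\alpha\Big(\sum_j\A_{i,j}y_{(i,j)}-\bb_i\Big),\qquad
\dot y_e=w_e,\qquad \dot w_e=0.
\end{equation}

\begin{center}
\begin{tabular*}{150mm}{l}
\toprule {\bf Algorithm 2:} MES($T$)\\ \midrule
\quad {\bf for} each event in $[0,T]$ {\bf do}\\
\qquad Follow \eqref{flow} up to the event, and draw $e=(i,j)$ with probability $p_e$\\
\qquad Compute $s_e=\x_j-y_e$ and $d_e=\mb v_j-w_e$\\
\qquad Update $\mb v=\mb v-(\alpha/p_e)\A_{i,j}s_e\I_{:,i}-\frac14\omega_ed_e\I_{:,j}$, \ $y_e=y_e+s_e$, \ $w_e=w_e+d_e$\\
\quad {\bf end for}, and return $\x(T)$\\ \bottomrule
\end{tabular*}
\end{center}

The flow need only be evaluated for the indices involved in an event. For each $i$, store $\x_i$, $\mb v_i$, $\sum_j\A_{i,j}y_{(i,j)}$, $\sum_j\A_{i,j}w_{(i,j)}$, and a time stamp, and keep a time stamp for each $e$. Until $i$ is next involved, the forcing in its equation is affine in time, so the solution is explicit. An iteration thus takes $O(1)$ operations, counting scalar exponentials and logarithms as operations. The expected number of iterations is $T$.

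\begin{theorem}\label{spd}
The {\rm MES} algorithm satisfies
\[
\E\|\x(T)-\x_\star\|_\A^2\le4\exp(-\lambda T/7)\|\x_\star\|_\A^2.
\]
\end{theorem}
\begin{proof}
Subtract $\x_\star$ from $\x$ and its $j$th entry from each $y_{(i,j)}$, so that $\bb=\mb 0$. For a quadratic function $F$ of the state, let $\mc LF$ be its derivative along \eqref{flow} plus $\sum_ep_e$ times its jump at $e$. The flow and the jumps are linear and the event rate is finite. Hence all moments are finite and $\frac{d}{dt}\E F=\E\mc LF$.

With $s_e,d_e$ defined for all $e=(i,j)$ as in Algorithm 2, put
\begin{gather*}
H=\alpha\|\x\|_\A^2+\|\mb v\|^2+\frac14\sum_e\omega_ew_e^2+\frac1{32}\sum_ep_e^2\omega_es_e^2,\\
\mc D=\sum_ep_e\omega_ed_e^2,\qquad \mc F=\sum_ep_e^3\omega_es_e^2,\qquad \mc M=\sum_e\omega_ed_e^2.
\end{gather*}
By \eqref{spdpar}, the squared jump of $\mb v$ at $e$ is at most $p_e^2\omega_es_e^2/128+\omega_ed_e^2/8$. Thus
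\begin{align*}
\mc L(\alpha\|\x\|_\A^2+\|\mb v\|^2)&\le-2\lambda\|\mb v\|^2-\frac12\sum_ep_e\omega_e\mb v_jd_e+\frac{\mc F}{128}+\frac{\mc D}8,\\
\mc Lw_e^2&=p_e(2\mb v_jd_e-d_e^2),\\
\mc Ls_e^2&=2s_ed_e-p_es_e^2\le-\frac{p_e}2s_e^2+\frac2{p_e}d_e^2.
\end{align*}
Adding these with the weights in $H$ gives $\mc LH\le-2\lambda\|\mb v\|^2-\mc D/16-\mc F/128$.

Let $\bm\pi=\mb v+\frac14\sum_e\omega_ew_e\I_{:,j}$. Then $\mc L\bm\pi=-\lambda\mb v-\alpha\A\x$. Since $\x$ has no jumps,
\[
\mc L\Big(\x^\top\bm\pi+\frac\lambda2\|\x\|^2\Big)=\mb v^\top\bm\pi-\alpha\|\x\|_\A^2
\le\frac32\|\mb v\|^2+\frac{\mc M}{16}-\alpha\|\x\|_\A^2.
\]
Set $\Phi=H+\lambda\x^\top\bm\pi+\frac{\lambda^2}2\|\x\|^2$. From $4\lambda\le p_e$ we have $\mc D\ge4\lambda\mc M$ and
\[
H\le\alpha\|\x\|_\A^2+\frac32\|\mb v\|^2+\frac{\mc M}2+\frac{\mc F}{128\lambda}.
\]
Consequently,
\[
\mc L\Phi\le-\lambda\Big(\alpha\|\x\|_\A^2+\frac12\|\mb v\|^2+\frac3{16}\mc M\Big)-\frac{\mc F}{128}\le-\frac\lambda3H.
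\]
Moreover, $\lambda^2\|\x\|^2\le\alpha\|\x\|_\A^2$ and $\|\bm\pi\|^2\le\frac54(\|\mb v\|^2+\frac14\sum_e\omega_ew_e^2)$. So $\lambda|\x^\top\bm\pi|\le\frac35H$ and $\frac25H\le\Phi\le\frac{21}{10}H$. It follows that $\mc L\Phi\le-\lambda\Phi/7$. The initial value of $\Phi$ is at most $\frac32\alpha\|\x_\star\|_\A^2$, which gives the result.
\end{proof}

\begin{remark}\label{fixed}
The number of iterations can be fixed at $\lceil3T\rceil$. Ignore iterations after time $T$, and return zero if there are more than $\lceil3T\rceil$ events in $[0,T]$. This has probability at most $\exp(-T)$, so the bound holds with $5$ in place of $4$.
\end{remark}

\section{Lower bounds}

A product with a sampled submatrix moves information only along the sampled entries. Our lower bounds use this property alone, as do the lower bounds of decentralized optimization \cite{Sca}.

\begin{definition}\label{local}
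A \emph{local method with $h$ rounds} has a memory cell for each row and each column. In the positive definite case, row $i$ and column $i$ share a cell. Every cell knows $\A$, the unordered pair $\{\bb,-\bb\}$, and all random choices. The cell of row $i$ also knows $\bb_i$.

In iteration $k$, a set $\mc E_k$ of nonzero positions is drawn. In each of $h$ rounds, the cells of row $i$ and column $j$ exchange their contents, simultaneously for all $(i,j)\in\mc E_k$. After a prescribed number of iterations, the cell of column $j$ outputs $\x_j$. Memory and computation inside a cell are unlimited.

The sets $\mc E_k$ are independent. The law of each is the same for $\bb$ and $-\bb$, and is invariant under the row and column permutations that preserve $|\A|$. The \emph{cost} of the method is $\sum_k\E|\mc E_k|$.
\end{definition}

The law of $\mc E_k$ may vary with $k$, so epochs, restarts, and full passes are allowed. With $h=4$, the definition covers RK, RCD, REK, DSGS, and the block uniform sampling algorithms of \cite{DS}. It covers conjugate gradients, also on the normal equations, because their scalar coefficients are the same for $\bb$ and $-\bb$. The EES algorithm and the MES algorithm of Remark \ref{fixed} have $h=1$.

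A \emph{profile} is a vector $\mb a=(a_1,\dots,a_s)$ of positive numbers, any two of which are equal or differ by a factor of at least two. Every positive vector is within a factor of two of a profile. A column \emph{carries} $\mb a$ if its list of magnitudes contains two copies of $\mb a$.

\begin{theorem}\label{lower}
Fix a profile $\mb a$, an integer $h\ge1$, and $\kappa\ge1$. For every sufficiently small $\ve>0$ the following hold.
\begin{itemize}
\item[(a)] There is a consistent system with $N$ columns carrying $\mb a$, $\Lambda(\A)\le CN\|\mb a\|_{2/3}$, and $\Lambda(\A)/\smin\ge\kappa\nnz(\A)$. Every local method with $h$ rounds that achieves $\E\|\x-\A^\dag\bb\|^2\le\ve\|\A^\dag\bb\|^2$ on it, for both signs of $\bb$, costs at least
\[
\frac ch\,\frac{\Lambda(\A)}{\smin}\log\frac1\ve.
\]
\item[(b)] There is a positive definite system with $N$ columns carrying $\mb a$, $\Theta(\A)\le CN\|\mb a\|_{2/5}^{1/2}$, and $\Theta(\A)/\sqrt{\lmin}\ge\kappa\nnz(\A)$. The same accuracy on it, in either the Euclidean norm or the $\A$-norm, costs at least
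\[
\frac ch\,\frac{\Theta(\A)}{\sqrt{\lmin}}\log\frac1\ve.
\]
\end{itemize}
\end{theorem}

The upper bounds on $\Lambda(\A)$ and $\Theta(\A)$ say that the prescribed entries account for these quantities up to a constant. The proof hides a tree in the signs of a matrix whose magnitudes are symmetric under a large group. The speed of information in this tree is controlled by the next lemma, a relative of the square root rule of broadcast scheduling \cite{AW}.

\begin{lemma}\label{token}
Let $q$ be a positive probability vector on $[s]$, and let $Q=(\sum_j\sqrt{q_j})^2$. A token starts with a label drawn from $q$. At each of finitely many times $k$, a token with label $j$ moves with probability $p_{j,k}$, and after a move it receives a fresh label from $q$. The expected number $F$ of moves is at most $3(P+s)/Q$, where $P=\sum_{j,k}p_{j,k}$.
\end{lemma}
\begin{proof}
Let $\mu_{j,k}$ be the probability of label $j$ just before time $k$, and let $f_k=\sum_jp_{j,k}\mu_{j,k}\le1$. Then $F=\sum_kf_k$ and $\mu_{j,k+1}=(1-p_{j,k})\mu_{j,k}+q_jf_k$. Squaring gives
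\[
\sum_j\frac{\mu_{j,k+1}^2}{q_j}\le\sum_j(1-p_{j,k})\frac{\mu_{j,k}^2}{q_j}+3f_k.
\]
Sum both recurrences over $k$, and record the terminal terms as one more time with $p_{j,k}=1$ for all $j$. We obtain
\[
\sum_kp_{j,k}\mu_{j,k}=q_j(1+F),\qquad \sum_{j,k}p_{j,k}\frac{\mu_{j,k}^2}{q_j}\le1+3F.
\]
By Cauchy--Schwarz,
\[
(1+F)^2Q=\Big(\sum_{j,k}\frac{p_{j,k}\mu_{j,k}}{\sqrt{q_j}}\Big)^2\le(P+s)(1+3F).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\nu=2/3$ in case (a) and $\nu=2/5$ in case (b). After scaling, the numbers $\phi_j=a_j^\nu$ sum to one. Put $Z=\sum_j\phi_j^2\le1$. We fix $\tau\in(0,1/4]$, small in terms of $\mb a$ and $\kappa$. Then we choose $\ve$, a depth $l_1$, and a finite group, in this order.

{\it Step 1: an operator on a tree}. Consider the infinite tree with a \emph{hub} for each finite word $\omega$ over $[s]$ and a \emph{relay} for each nonempty word. The relay $\omega j$ is joined to the hub $\omega$ by an edge with \emph{label} $j$ and weight $a_j$. It is joined to the hub $\omega j$ by a \emph{link} of weight $d_j$. The root is the hub $\emptyset$.

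In case (a), let $d_j=\sqrt{Z\phi_j}/(1-\tau)$. Define an isometry $\mb S$ on $\ell^2$ of the hubs by $(\mb S\x)_\emptyset=0$ and $(\mb S\x)_{\omega j}=\phi_jZ^{-1/2}x_\omega$. Let $\mb F$ be diagonal, with entry $d_j$ at $\omega j$ and $a_{\max}=\max_ja_j$ at $\emptyset$. Put
\[
\mb T=\mb F(\I-(1-\tau)\mb S).
\]
Row $\omega j$, which we identify with the relay $\omega j$, has the two entries $d_j$ and $-a_j$. Given $\mb f$, split $\mb F^{-1}\mb f=\mb f_1+\mb f_2$ with $\mb f_1$ in the range of $\mb S$ and $\mb S^\top\mb f_2=\mb 0$. Then
\[
\|\mb f_1\|^2=\|\mb S^\top\mb F^{-1}\mb f\|^2\le\sum_j\frac{\phi_j^2}{Zd_j^2}\|\mb f\|^2\le\frac{\|\mb f\|^2}{Z^2},
\]
and the vectors $\mb S^i\mb f_2$, $i\ge0$, are mutually orthogonal. For small $\tau$, the Neumann series therefore gives
\begin{equation}\label{res}
\|\mb T^{-1}\|\le\frac1{\tau Z}+\frac{\|\mb F^{-1}\|}{\sqrt\tau}\le\frac2{\tau Z}.
\end{equation}
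Define $\x^\infty$ by $x_\emptyset=1$ and $x_{\omega j}=(1-\tau)\phi_jZ^{-1/2}x_\omega$.

In case (b), let $\beta_j=1-\tau Z/\phi_j$, which lies in $[1/2,1)$ for small $\tau$. With hub variables $x_\omega$ and relay variables $x'_{\omega j}$, let $\mb T$ be the bounded symmetric operator of the form
\begin{align*}
&\sum_{\omega,j}\Big[(\phi_j^{3/2}x_\omega-\phi_jx'_{\omega j})^2
+(\sqrt{Z\phi_j}\,x'_{\omega j}-Zx_{\omega j})^2
+\frac{\tau^2Z^2}{\beta_j}(x'_{\omega j})^2\Big]\\
&\qquad+\frac{\tau^2Z^2}{1-\tau}\sum_\omega x_\omega^2+Z^2x_\emptyset^2.
\end{align*}
Then $\mb T\succeq\tau^2Z^2\I$. Its off-diagonal entries are $-a_j$ and $-d_j$, where $d_j=Z^{3/2}\phi_j^{1/2}$. All hubs have the same diagonal entry, which is at most $3$. The diagonal entry at the relay $\omega j$ is a function of $\phi_j$ and is at most $3\phi_j$. Define $\x^\infty$ by
\[
x_\emptyset=1,\qquad x'_{\omega j}=\sqrt{\phi_j}\beta_jx_\omega,\qquad
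x_{\omega j}=(1-\tau)\beta_j\phi_jZ^{-1/2}x_\omega.
\]
The two differences in the form equal $\tau Z\sqrt{\phi_j}x_\omega$ and $\tau\sqrt Z\phi_j\beta_jx_\omega=\tau Zx_{\omega j}/(1-\tau)$. So the entries of $\mb T\x^\infty$ at a relay and at a hub other than the root are, respectively,
\[
\big(-\tau Z\phi_j^{3/2}(1-\beta_j)+\tau^2Z^2\sqrt{\phi_j}\big)x_\omega=0,\qquad
\Big(\tau Z^2-\frac{\tau Z^2}{1-\tau}+\frac{\tau^2Z^2}{1-\tau}\Big)x_\omega=0.
\]

In both cases, $\mb f=\mb T\x^\infty$ is supported at $\emptyset$ and $\|\mb f\|\le2$. Also
\begin{equation}\label{mass}
x_{j_1\cdots j_l}^2=\theta^lq_{j_1}\cdots q_{j_l},\qquad (1-\tau)^4\le\theta<1,
\end{equation}
for a probability vector $q$ that tends to $(\phi_j^2/Z)_j$ as $\tau\to0$. In case (b), the lower bound on $\theta$ follows from Jensen's inequality and $\sum_j\beta_j\phi_j^2/Z=1-\tau$. Thus $\x^\infty\in\ell^2$, $\|\x^\infty\|^2\ge1/(4\tau)$, and $Q=(\sum_j\sqrt{q_j})^2\ge1/(2Z)$ for small $\tau$.

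Let $l$ be the largest multiple of $h$ not exceeding $\log(1/\ve)/(10\tau)$. Then $\theta^l\ge\sqrt\ve$. Truncate $\mb T$ to words of length at most $l_1\ge l$, and let $\x^{l_1}$ solve the truncated system with right-hand side $\mb f$. As $l_1\to\infty$, we have $\x^{l_1}\to\x^\infty$ in $\ell^2$. This follows from triangularity in case (a), and from the optimality of Galerkin approximations in case (b). Fix $l_1$ so that the norm of $\x^{l_1}$ and its values at the hubs of length $l$ are within a factor of two of those of $\x^\infty$. Truncation preserves \eqref{res}, again by triangularity, and it preserves $\mb T\succeq\tau^2Z^2\I$.

{\it Step 2: hiding the tree}. Let $\mc G$ be a finite group generated by $g_1,\dots,g_s$. Form a graph with a hub $g$ for each $g\in\mc G$, and a relay $(g,a)$ for each $g$ and each distinct value $a$ in the profile. Join the hub $g$ to the relay $(gg_j,a_j)$ by an edge with label $j$ and weight $a_j$. Join each relay $(g,a)$ to the hub $g$ by one link, of weight $d_j$ where $a_j=a$. In case (a), also attach two leaves to each hub by edges of weight $a_{\max}$; the hubs are the columns and all other vertices are the rows. In case (b), every vertex is both a row and a column.

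A cycle in this graph gives a nontrivial reduced relation among the $g_j$ of no greater length. Free groups are residually finite, so we can choose $\mc G$ to make the girth as large as we wish. The truncated tree then embeds through $j_1\cdots j_i\mapsto g_{j_1}\cdots g_{j_i}$. In case (a), row $\emptyset$ is placed at one leaf of the root.

Let $\A_+$ be the embedded truncation of $\mb T$, extended by zero. Let $\A_-$ contain the weights of all remaining edges. In case (b), we also fill in the diagonals. In $\A_+$, a vertex outside the tree gets the diagonal entry of the tree vertices of its type. In $\A_-$, each vertex gets twice the total weight of the graph edges at that vertex. Define
\[
\A=\A_+\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}+\A_-\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
\qquad \bb=\mb f\otimes\begin{pmatrix}1\\1\end{pmatrix}.
\]
An edge produces the same magnitudes whether it lies in $\A_+$ or in $\A_-$. Hence left translation by $\mc G$ preserves $|\A|$, and the $N=2|\mc G|$ hub columns carry $\mb a$. The matrix $\A$ is orthogonally equivalent to $2\A_+\oplus2\A_-$, by a similarity in case (b). The system is consistent, with $\A^\dag\bb=\frac12\x^{l_1}\otimes(1,1)^\top$.

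{\it Step 3: the parameters of $\A$}. In case (a), the leaves give $\A_-^\top\A_-\succeq a_{\max}^2\I$. In case (b), diagonal dominance gives $\A_-\succeq(\min_ja_j)\I$. For small $\tau$, Step 1 yields $\smin\ge\tau Z$ in case (a) and $\lmin\ge\tau^2Z^2$ in case (b).

Consider the rows and columns that belong to one group element. The $\nu$th powers of their magnitudes sum to at most $C$. Indeed, the labeled edges contribute $O(\sum_j\phi_j)$. The links and the relay diagonals of $\A_+$ are $O(\phi_j^{1/2})$ and occur once per distinct value of $\phi_j$, so they contribute a geometric series. The leaves and the hub diagonal of $\A_+$ contribute $O(1)$. The diagonal of $\A_-$ is controlled by the edges, since $t\mapsto t^\nu$ is subadditive. Thus $\Lambda(\A)$ in case (a), and $\Theta(\A)$ in case (b), lies between $|\mc G|$ and $C|\mc G|$.

Write $\chi$ for $\Lambda(\A)/\smin$ or $\Theta(\A)/\sqrt{\lmin}$, according to the case. We have shown that
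\begin{equation}\label{chi}
\chi\le\frac{C|\mc G|}{\tau Z}.
\end{equation}
Also $\smin\le\|\bb\|/\|\A^\dag\bb\|\le C\sqrt\tau$ and $\nnz(\A)\le Cs|\mc G|$. So $\chi\ge\kappa\nnz(\A)$ for small $\tau$.

{\it Step 4: propagation}. Put $P_0=Ql/(24h)$, and take $\ve$ so small that $P_0\ge s$. Suppose that a local method costs at most $|\mc G|P_0$. An edge is \emph{hit} in iteration $k$ if $\mc E_k$ contains one of its positions. A hub is \emph{reached} if some path from the root to it has its edges hit in nondecreasing iterations, with at most $h$ edges assigned to each iteration. Erasing loops from a walk preserves this property. Hence the cells of an unreached hub give the same output for $\bb$ and $-\bb$.

By invariance, the $|\mc G|$ translates of an edge are hit with equal probability. Thus every edge is hit in iteration $k$ with probability at most $\E|\mc E_k|/|\mc G|$. If $p_{j,k}$ denotes this probability for the edges with label $j$, then $\sum_{j,k}p_{j,k}\le P_0$.

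Draw a word $\omega$ of length $l$ with independent letters from $q$. On the tree path to $\omega$, select the labeled edges numbered $h,2h,\dots,l$. No two of them can be crossed in one iteration. Let a token wait for these edges in turn and move when the awaited edge is hit. The letters and the sets $\mc E_k$ are independent, so this is the process of Lemma \ref{token}, stopped after $l/h$ moves. By Markov's inequality, $\omega$ is reached along the tree path with probability at most
\[
\frac{3(P_0+s)}{Ql/h}\le\frac14.
\]

All degrees are at most $2s+2$. Choose $M$ with $((2s+2)^hP_0)^M/M!\le1/4$, and require the girth to exceed $2l+hM$. This is possible because $M$ does not depend on $\mc G$. Every other path to $\omega$ then has at least $hM$ edges, and those numbered $h,2h,\dots,hM$ must be hit in strictly increasing iterations. For a fixed initial segment of length $hM$, this has probability at most $P_0^M/M!$. A union bound over the initial segments adds at most $1/4$.

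So $\omega$ is unreached with probability at least $1/2$. At an unreached coordinate, the squared error averaged over the two signs of $\bb$ is at least the square of the true value. By \eqref{mass}, for one of the signs the relative mean square error is at least $\gamma\theta^l\ge\gamma\sqrt\ve$, where $\gamma>0$ depends only on $\mb a$ and $\tau$. In case (b), this also holds in the $\A$-norm, because the condition number is bounded in terms of $\mb a$ and $\tau$. For $\ve<\gamma^2$, the method fails. A successful method therefore costs more than
\[
|\mc G|P_0\ge\frac{c|\mc G|}{h\tau Z}\log\frac1\ve,
\]
and \eqref{chi} finishes the proof.
\end{proof}

\begin{remark}
For $\mb a=(1,\dots,1)$, there are $O(N)$ rows and columns. Each has at most $2s$ entries from the profile and $O(1)$ other entries, of size $O(s)$. Its $\ell_q$ quasi-norm is $O_q(s^{\max\{1,1/q\}})$. Letting $s$ and $\kappa$ grow shows that no larger exponent can replace $2/3$ in $\Lambda$ or $2/5$ in $\Theta$.
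\end{remark}

\section{Concluding remarks}

One entry per iteration is enough to solve any linear system at an accelerated linear rate. Among local methods, no choice of rows, columns, blocks, or schedule improves the worst-case cost by more than a constant factor. That cost is given by the $\ell_{2/3}$ quasi-norms of the rows and columns in general, and by the $\ell_{2/5}$ quasi-norms in the positive definite case.

The hard matrices are very large, so Theorem \ref{lower} concerns bounds without additional factors that depend on the dimension. It does not cover greedy selection, dense sketches, or exact block solves. Some restriction on the sampling is needed, since unlimited messages along a spanning tree would let one cell collect the whole problem. Our algorithms store $O(\nnz(\A))$ numbers and need a lower bound on $\smin$. We have not optimized the constants or carried out numerical experiments.

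\appendix
\section{The geometric mean entry sampling algorithm}\label{app}

With $R_i$ and $C_j$ as in Section 2.1, let
\[
\Lambda_*=\sum_{i,j}|\A_{i,j}|^{2/3}(R_iC_j)^{1/4}
\le\Big(\sum_i\|\A_{i,:}\|_{2/3}\Big)^{1/2}\Big(\sum_j\|\A_{:,j}\|_{2/3}\Big)^{1/2}.
\]
The inequality is Cauchy--Schwarz. If all entries have the same magnitude, then $\Lambda(\A)/\Lambda_*\ge(m/n)^{1/4}$. To replace $\Lambda(\A)$ by $\Lambda_*$, we follow the variance of each coordinate separately, as in mean square small gain arguments \cite{LuS}.

Each nonzero entry $\mb B_{u,v}$ of the matrix $\mb B$ in \eqref{ext} comes from an entry $\A_{i,j}$. Give it an independent Poisson clock whose rate $p_{u,v}$ is
\[
|\A_{i,j}|^{2/3}(R_iC_j)^{1/4}/\Lambda_*+1/\nnz(\A),
\]
rounded up to a power of two. The total rate is at most $16$. Let $r_1,\dots,r_J$ be the distinct rates, so that $J\le3+\log_2\nnz(\A)$.

The state consists of $\z$, vectors $\w^1,\dots,\w^J$ of the same size, and scalars $y_{u,v}$, all initially zero. Between events,
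\begin{align*}
\dot\z_u&=-\alpha\Big(\sum_v\mb B_{u,v}y_{u,v}+\sigma(\mb D\z)_u-\mb c_u\Big)-\frac1{8J}\sum_{l=1}^Jr_l(\z-\w^l)_u,\\
\dot\w^l&=r_l(\z-\w^l),\qquad \dot y_{u,v}=0.
\end{align*}
At an event of $(u,v)$, subtract $\alpha\mb B_{u,v}(\z_v-y_{u,v})/p_{u,v}$ from $\z_u$, and then set $y_{u,v}=\z_v$. Between events, the variables of different rows and columns do not interact. An event therefore uses one entry of $\A$ and the solutions of two linear differential equations with constant coefficients, of dimension $2(J+1)$.

\begin{theorem}\label{geo}
Let $\alpha=1/(21\sqrt J\Lambda_*)$, $\sigma=\min\{\smin,1/(32\alpha\nnz(\A))\}$, and $\rho=\alpha\sigma/43$. For arbitrary $\A$ and $\bb$,
\[
\E\|\x(T)-\A^\dag\bb\|^2\le15\sqrt{m+n}\,\exp(-\rho T)\Delta_\sigma.
\]
In particular, the error $\ve\Delta_\sigma$ is reached after an expected number of events of order
\[
\Big(\nnz(\A)+\frac{\sqrt J\,\Lambda_*}{\smin}\Big)\log\frac{m+n}\ve.
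\]
\end{theorem}
\begin{proof}
Shift all variables by $\z_\star$, so that $\mb c=\mb 0$. After compensating the jumps, $(\z,\w^1,\dots,\w^J)$ follows the flow
\begin{equation}\label{mean}
\dot\z=-\alpha\K\z-\frac1{8J}\sum_lr_l(\z-\w^l),\qquad \dot\w^l=r_l(\z-\w^l),
\end{equation}
driven by mutually orthogonal martingales, one in each coordinate $\z_u$. Their variance rates are
\[
n_u(t)=\sum_v\frac{\alpha^2\mb B_{u,v}^2}{p_{u,v}}\E(\z_v-y_{u,v})^2.
\]

First consider \eqref{mean} without noise. Use the quantities in the proof of Theorem \ref{main}, with weights $\I/J$, rates $r_l$, $\hz=\z$, and $\mc R=0$. Direct differentiation gives $\dot H=-2\alpha\z^\top\K\z-4\mc N$ and $\dot{\bm\pi}=-\alpha\K\z$. Since $\alpha\sigma\le\min_lr_l/32$, Steps 2 and 3 of that proof apply with time derivatives in place of $\delta$. They give $\dot\Phi\le-\rho\Phi-3\mc N$. Hence
\begin{equation}\label{gain}
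e^{\rho t}\|\x(t)\|^2\le2H(0),\qquad
\int_0^\infty e^{\rho t}\sum_lr_l\|\z-\w^l\|^2\,dt\le8JH(0).
\end{equation}

If all $\w^l$ start at zero, then $\z(t)-\w^l(t)=\varphi_{l,t}(\K)\z(0)$ for scalar entire functions $\varphi_{l,t}$. Define the nonnegative matrix
\[
\mb M_{v,u}=\int_0^\infty e^{\rho t}\sum_lr_l\big(\varphi_{l,t}(\K)\big)_{v,u}^2\,dt.
\]
By \eqref{gain}, its column sums are at most $8J$. It is symmetric, because $\K^\top=\bm\Sigma\K\bm\Sigma$ for $\bm\Sigma=\diag(\I,-\I,-\I,\I)$. Thus $\|\mb M\|\le8J$.

For the random process, define the finite quantities
\[
\bm\xi_v=\int_0^Te^{\rho t}\sum_lr_l\,\E(\z-\w^l)_v^2\,dt,\qquad
\bm\nu_u=\int_0^Te^{\rho t}n_u(t)\,dt.
\]
Variation of constants and the martingale isometry give $\bm\xi\le\bm\xi^0+\mb M\bm\nu$ entrywise, where $\bm\xi^0$ belongs to the solution without noise. Here $H(0)=\frac98\|\z_\star\|^2$, so \eqref{gain} gives
\begin{equation}\label{loop1}
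\|\bm\xi\|\le9J\|\z_\star\|^2+8J\|\bm\nu\|.
\end{equation}

For a bound in the other direction, fix $(u,v)$ with $p_{u,v}=r_l$. Put $d=(\z-\w^l)_v$ and $s=y_{u,v}-\w^l_v$. Then $s(0)=0$, and the generator satisfies
\[
\mc Ls^2=r_l(d^2-s^2-2sd)\le r_l(3d^2-s^2/2).
\]
Since $\rho\le r_l/4$, we get $\int_0^Te^{\rho t}\E s^2\,dt\le12\int_0^Te^{\rho t}\E d^2\,dt$. As $\z_v-y_{u,v}=d-s$, it follows that
\[
\bm\nu_u\le26\alpha^2\sum_v\frac{\mb B_{u,v}^2}{p_{u,v}^2}\bm\xi_v.
\]
The matrix with entries $|\A_{i,j}|^{2/3}/\sqrt{R_iC_j}$ has norm at most one, by Cauchy--Schwarz. So the matrix with entries $\mb B_{u,v}^2/p_{u,v}^2$ has norm at most $\Lambda_*^2$, and
\[
\|\bm\nu\|\le26\alpha^2\Lambda_*^2\|\bm\xi\|\le\frac{\|\bm\xi\|}{16J}.
\]
Together with \eqref{loop1}, this gives $\|\bm\nu\|\le\frac98\|\z_\star\|^2$. Finally, the isometry and the first bound in \eqref{gain} yield
\[
e^{\rho T}\E\|\x(T)\|^2\le\frac94\|\z_\star\|^2+2\|\bm\nu\|_1
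\le\frac94\big(1+\sqrt{2(m+n)}\big)\|\z_\star\|^2\le15\sqrt{m+n}\,\Delta_\sigma.\qedhere
\]
\end{proof}

\end{document}
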